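# Fibrations of certified Moore machines via the walking lens

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capucci and Myers base their assume-guarantee reasoning for generalized Moore machines on a preservation theorem: the constructions of lenses and of Moore machines send internal fibrations to internal fibrations. We give a short, self-contained proof. A lens is a morphism out of a fixed three-object fibration, the *walking lens*, so the category of lenses preserves comma objects by their very definition. Machines are cut out of lenses by a condition that can be checked componentwise. It follows that both constructions preserve comma objects of strict morphisms, and these are the only limits in the definition of an internal fibration. The proof needs no adequate triples, no nerve theorem and no symmetry of internalization.

## 1 Introduction

A large system is easier to verify when certificates for its components can be reused. Assume-guarantee reasoning arranges this by recording what each component expects of its environment and what it provides in return. One then wants to combine certificates along wiring diagrams and to pull them back along maps of systems.

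Capucci and Myers [3] obtain both operations from one structure. A kind of Moore machine is specified by a *tangency*, that is, a fibration with a section [8]. Its machines form a loose right module over a double category of lenses, which act by wiring. A notion of certificate is a fibration internal to the 2-category of tangencies. Theorem 3.4 of [3] states that the 2-functors $\mathbb{L}\mathrm{ens}$ and $\mathbb{M}\mathrm{oore}$ preserve internal fibrations. Certified machines are therefore fibred over plain ones, compatibly with wiring.

In this paper we reprove that theorem, with the same hypotheses and conclusion, from elementary properties of cartesian arrows and comma categories.

The starting point is that the shape of a lens, a span with one vertical and one cartesian leg, is itself a fibration $\Lambda$. Both categories underlying the double category of lenses are thus representable:

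$$\mathbb{L}\mathrm{ens}(X)_0\cong\mathsf{Fib}(1,X),\qquad \mathbb{L}\mathrm{ens}(X)_1\cong\mathsf{Fib}(\Lambda,X).$$

Representables preserve comma objects, and a comma object of strict double functors can be recognized on these two categories. So $\mathbb{L}\mathrm{ens}$ preserves comma objects. A machine is a lens whose left foot lies in the image of the section. In a comma object of tangencies the section acts componentwise, so $\mathbb{M}\mathrm{oore}$ preserves comma objects too. Beyond its comma objects, an internal fibration is just an adjunction, which any 2-functor preserves.

**Related work.** The reduction to comma objects rests on the adjoint description of fibrations [10], and Capucci and Myers already use it for $\mathbb{L}\mathrm{ens}$. They carry it out by factoring $\mathbb{L}\mathrm{ens}$ through adequate triples, constructing slices of adequate triples, and invoking the description of the span construction as a nerve [5]. For $\mathbb{M}\mathrm{oore}$ they give a separate lifting argument. It depends on an explicit description of fibrations of tangencies, which they derive from symmetry of internalization [1] and a theorem of Bénabou [6]. We use none of these steps.

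The total category of $\Lambda$ is the twisted arrow category of $0\to1$, and the use of twisted arrows to index spans is well established [2, 5]. Our contribution is to read it as an object of $\mathsf{Fib}$ and to deduce the statement for machines from the one for lenses. The two lemmas on comma objects below are instances of familiar facts: see [6] for fibrations, [4] for double categories, and [7] for weak morphisms in general. We include their proofs.

## 2 Moore machines and internal fibrations

### 2.1 A review of lenses and tangencies

We work in four 2-categories, following [3, 8]. Each has a class of *strict* 1-cells. These are called tight in [1], but we keep the words "tight" and "loose" for double categories.

**Definition 2.1.** An object $X$ of $\mathsf{Fib}$ is a cloven fibration $\pi:\mathbf E_X\to\mathbf B_X$. An arrow of $\mathbf E_X$ is *vertical* if $\pi$ sends it to an identity. A 1-cell is a pair of functors that commutes with $\pi$ and preserves cartesian arrows. It is strict if it preserves the chosen lifts. A 2-cell is a pair of natural transformations commuting with $\pi$. We use one letter for both members of each pair.

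An object of $\mathsf{Tan}$ is a *tangency*: a cloven fibration with a functor $T:\mathbf B_X\to\mathbf E_X$ such that $\pi T=\mathrm{id}$. A 1-cell is a 1-cell $G$ of $\mathsf{Fib}$ with a vertical natural transformation $\varphi^G:GT\Rightarrow TG$. It is strict if $G$ is strict and $\varphi^G$ is an identity. A 2-cell is a 2-cell $\alpha:G\Rightarrow H$ of $\mathsf{Fib}$ such that

$$T\alpha_S\circ\varphi^G_S=\varphi^H_S\circ\alpha_{TS}.\tag{2.1}$$

**Definition 2.2.** $\mathsf{Dbl}$ consists of pseudo double categories, pseudo double functors and tight transformations. We write $\mathbb D_0$ for the category of objects and tight arrows, $\mathbb D_1$ for that of loose arrows and squares, and $\odot$, $I$ for loose composites and units. A double functor $G$ has invertible comparisons $\gamma^G:Gm\odot Gn\to G(m\odot n)$ and $\iota^G:I_{Ga}\to GI_a$. It is strict if these are identities. A tight transformation $\alpha:G\Rightarrow H$ is a pair of natural transformations, compatible with sources and targets, such that

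$$\alpha_{m\odot n}\circ\gamma^G=\gamma^H\circ(\alpha_m\odot\alpha_n),\qquad \alpha_{I_a}\circ\iota^G=\iota^H\circ I_{\alpha_a}.\tag{2.2}$$

A *loose right module* is a double category labelled by a double functor to the walking loose arrow $0\nrightarrow1$, such that the part labelled $0$ is the terminal double category $\bullet$. The part labelled $1$ acts by composition on the loose arrows $\bullet\nrightarrow A$. Modules, label-preserving double functors and tight transformations form $\ell\mathsf{Mod}_r$, with strictness as in $\mathsf{Dbl}$.

**Definition 2.3** ([8, 9]). A *lens* $A\nrightarrow A'$ in a fibration $X$ is a span

$$A\xleftarrow{\ u\ }U\xrightarrow{\ c\ }A'$$

in $\mathbf E_X$ with $u$ vertical and $c$ cartesian. The double category $\mathbb{L}\mathrm{ens}(X)$ has $\mathbb{L}\mathrm{ens}(X)_0=\mathbf E_X$, and $\mathbb{L}\mathrm{ens}(X)_1$ is the category of lenses and maps of spans.

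Lenses compose by pullback, and we choose the pullbacks using the cleavage. Given $A'\xleftarrow{u'}U'\xrightarrow{c'}A''$, let $\bar c$ be the chosen lift of $\pi c$ at $U'$, and let $\bar u$ be the vertical arrow with $c\bar u=u'\bar c$. The composite is $(u\bar u,\,c'\bar c)$.

The 2-functor $\mathbb{L}\mathrm{ens}:\mathsf{Fib}\to\mathsf{Dbl}$ applies 1-cells and 2-cells entrywise. Strict 1-cells preserve $\bar c$ and $\bar u$, so they give strict double functors.

**Definition 2.4** ([8, §7]). A *machine* in a tangency $X$ is a lens $TS\nrightarrow A$. A map of machines is a map of spans whose left component has the form $T\sigma$. Note that $S$ and $\sigma$ are recovered by applying $\pi$. We obtain a subcategory $\mathrm{Mach}(X)$ of $\mathbb{L}\mathrm{ens}(X)_1$.

The module $\mathbb{M}\mathrm{oore}(X)$ adjoins to $\mathbb{L}\mathrm{ens}(X)$ an object $\bullet$, with the machines as loose arrows $\bullet\nrightarrow A$ and with lens composition as action. Thus

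$$\mathbb{M}\mathrm{oore}(X)_0=1\sqcup\mathbb{L}\mathrm{ens}(X)_0,\qquad \mathbb{M}\mathrm{oore}(X)_1=1\sqcup\mathrm{Mach}(X)\sqcup\mathbb{L}\mathrm{ens}(X)_1.\tag{2.3}$$

The 2-functor $\mathbb{M}\mathrm{oore}:\mathsf{Tan}\to\ell\mathsf{Mod}_r$ extends $\mathbb{L}\mathrm{ens}$. A 1-cell $G$ sends the machine $(u,c)$ to $(\varphi^G_S\circ Gu,\,Gc)$, and a 2-cell $\alpha$ gives the map of machines $(T\alpha_S,\alpha_U,\alpha_A)$. So strict 1-cells, and 2-cells between them, act on machines exactly as they act on lenses. In particular $\mathbb{M}\mathrm{oore}$ preserves strictness.

### 2.2 A review of internal fibrations

For functors $f,g$ with a common codomain, the comma category $f\downarrow g$ has objects $(a,b,\,x:fa\to gb)$. An arrow $(a',b',x')\to(a,b,x)$ is a pair $(s,t)$ with

$$x\circ fs=gt\circ x'.$$

Two parallel arrows are equal when their components are. An arrow is invertible, or an identity, exactly when both of its components are.

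Let $\mathcal K$ be any of our four 2-categories.

**Definition 2.5.** Let $f:X\to Z$ and $g:Y\to Z$ be strict 1-cells of $\mathcal K$. A *cone* consists of strict 1-cells $d:Q\to X$ and $e:Q\to Y$ and a 2-cell $\lambda:fd\Rightarrow ge$. It is a *comma object* if, for every $W$, the functor

$$\mathcal K(W,Q)\longrightarrow\mathcal K(W,f)\downarrow\mathcal K(W,g),\qquad K\mapsto(dK,eK,\lambda K)\tag{2.4}$$

is an isomorphism of categories, and $K$ is strict whenever $dK$ and $eK$ are.

Comma objects are unique up to strict isomorphism.

**Definition 2.6** ([1, Example 5.15]). A *fibration in* $\mathcal K$ consists of:

1. a strict 1-cell $p:Y\to X$;
2. comma objects $Y^{\to}=\mathrm{id}_Y\downarrow\mathrm{id}_Y$ and $X\downarrow p=\mathrm{id}_X\downarrow p$;
3. a right adjoint $r$, with identity counit, to the canonical 1-cell $j:Y^{\to}\to X\downarrow p$.

The 1-cell $r$ need not be strict.

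Fibrations in $\mathcal K$ form a 2-category. Its 1-cells are the commuting squares for which the induced comparison between the right adjoints is invertible. A *symmetric monoidal fibration* is a symmetric pseudomonoid in this 2-category.

## 3 Fibrations of machines from comma objects

We now state the theorem and the three facts behind it. The proofs are in Appendix A.

**Theorem 3.1.** *The 2-functors $\mathbb{L}\mathrm{ens}:\mathsf{Fib}\to\mathsf{Dbl}$ and $\mathbb{M}\mathrm{oore}:\mathsf{Tan}\to\ell\mathsf{Mod}_r$ preserve comma objects of strict 1-cells. Consequently they preserve fibrations, and every fibration of tangencies gives a fibration of loose right modules.*

The second sentence is Theorem 3.4 of [3].

The *walking lens* $\Lambda$ is the functor from the span $L\leftarrow M\to R$ to the arrow $0\to1$ that sends $L$ and $M$ to $0$, and $R$ to $1$. We write $1$ also for the terminal fibration.

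**Lemma 3.2.** *$\Lambda$ is a fibration, and there are isomorphisms $\mathbb{L}\mathrm{ens}(X)_0\cong\mathsf{Fib}(1,X)$ and $\mathbb{L}\mathrm{ens}(X)_1\cong\mathsf{Fib}(\Lambda,X)$, 2-natural in $X$.*

The next lemma explains why we never have to examine the composition of lenses.

**Lemma 3.3.** *A cone in $\mathsf{Dbl}$ or $\ell\mathsf{Mod}_r$ is a comma object if its images under $(-)_0$ and $(-)_1$ are comma objects in $\mathsf{Cat}$.*

These two lemmas suffice for $\mathbb{L}\mathrm{ens}$. For $\mathbb{M}\mathrm{oore}$ we also need to know the section of a comma object.

**Lemma 3.4.** *Let $f:X\to Z$ and $g:Y\to Z$ be strict 1-cells of $\mathsf{Tan}$. Let $\mathbf E_Q$ and $\mathbf B_Q$ be the comma categories of their total and base functors, and put*

$$\pi(a,b,x)=(\pi a,\pi b,\pi x),\qquad T(S,S',y)=(TS,TS',Ty).$$

*Then $Q$, with the componentwise cleavage, is a comma object of $f$ and $g$ both in $\mathsf{Tan}$ and in $\mathsf{Fib}$.*

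Products are a special case of comma objects, so parallel composition of machines needs no further work.

**Corollary 3.5.** *$\mathbb{L}\mathrm{ens}$ and $\mathbb{M}\mathrm{oore}$ induce finite-product-preserving 2-functors between the 2-categories of fibrations. In particular, a symmetric monoidal fibration of tangencies gives, 2-functorially, a symmetric monoidal fibration of loose right modules.*

**Remark 3.6.** The proof says how certificates are pulled back. Let $p:Y\to X$ be a fibration of tangencies, $m'$ a machine in $Y$, and $\theta:m\to pm'$ a map of machines in $X$. Then $(m,m',\theta)$ is a single machine in $X\downarrow p$. Applying $r$ gives a machine in $Y^{\to}$, which is a map of machines in $Y$. Since $jr=\mathrm{id}$, this map lies over $\theta$ and has codomain $m'$. This is the rule (SUBST) of [3].

## 4 Conclusion

We have reduced the preservation theorem of Capucci and Myers to the representability of lenses and two componentwise computations of comma objects. The adjunction defining a fibration is never unpacked. The same argument therefore applies to opfibrations, whose definition uses $p\downarrow X$ in place of $X\downarrow p$. The Lyapunov certificates in Section 4 of [3] are built outside the scope of the preservation theorem, and we have not treated them.

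## A Proofs of Section 3

**Proof of Lemma 3.2.** The only arrow of $\Lambda$ over $0\to1$ is $M\to R$, and it is cartesian. So $\Lambda$ is a fibration, whose cartesian arrows are $M\to R$ and the identities.

A 1-cell $\Lambda\to X$ is therefore a span in $\mathbf E_X$ with vertical left leg and cartesian right leg, and a 2-cell is a map of spans. In both cases the base component is obtained by applying $\pi$. Likewise, 1-cells $1\to X$ and their 2-cells are the objects and arrows of $\mathbf E_X$. Under these identifications, postcomposition is entrywise application. ∎

**Proof of Lemma 3.3.** Identify $Q_i$ with $f_i\downarrow g_i$ for $i=0,1$. Since $d,e$ are strict and $\lambda$ is a tight transformation, sources, targets, units and composites in $Q$ are computed componentwise.

Take $G:W\to X$, $H:W\to Y$ and $\alpha:fG\Rightarrow gH$. A preimage $K$ under (2.4) must have

$$K_i=(G_i,H_i,\alpha_i),\qquad\gamma^K=(\gamma^G,\gamma^H),\qquad\iota^K=(\iota^G,\iota^H).$$

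The pair $\gamma^K$ is an arrow $Km\odot Kn\to K(m\odot n)$ exactly when

$$\alpha_{m\odot n}\circ f\gamma^G=g\gamma^H\circ(\alpha_m\odot\alpha_n).$$

This is the first equation of (2.2) for $\alpha$, and the second equation does the same for $\iota^K$. Invertibility and the double functor axioms hold componentwise, and $K$ is strict if $G$ and $H$ are.

An arrow $(G,H,\alpha)\to(G',H',\alpha')$ pairs uniquely into natural transformations $K_i\Rightarrow K'_i$. These satisfy the axioms of a tight transformation componentwise. So (2.4) is an isomorphism.

For modules, $K$ preserves labels because $d$ and $dK=G$ do. ∎

**Proof of Lemma 3.4.** We first show that $Q$ is a fibration.

An arrow $(s,t):(a',b',x')\to(a,b,x)$ with $s,t$ cartesian is cartesian. Indeed, let $(s'',t''):(a'',b'',x'')\to(a,b,x)$ lie over $\pi(s,t)\circ(\sigma,\tau)$. There are unique $\hat\sigma,\hat\tau$ over $\sigma,\tau$ with $s\hat\sigma=s''$ and $t\hat\tau=t''$. The arrows $x'\circ f\hat\sigma$ and $g\hat\tau\circ x''$ have the same image under $\pi$, because $(\sigma,\tau)$ is an arrow of $\mathbf B_Q$. Moreover

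$$gt\circ x'\circ f\hat\sigma=x\circ fs''=gt''\circ x''=gt\circ g\hat\tau\circ x''.$$

As $gt$ is cartesian, the two arrows agree. So $(\hat\sigma,\hat\tau)$ is an arrow of $\mathbf E_Q$, and it is the unique factorization.

Now let $(\sigma,\tau):(S,S',y)\to\pi(a,b,x)$, and let $s,t$ be the chosen lifts of $\sigma,\tau$ at $a,b$. The arrow $x\circ fs$ lies over $g\tau\circ y$. Hence there is a unique $x'$ over $y$ with $gt\circ x'=x\circ fs$, and we take $(s,t)$ as the chosen lift. Every cartesian arrow differs from a chosen lift by an isomorphism. Thus an arrow of $\mathbf E_Q$ is cartesian, or a chosen lift, exactly when both of its components are.

Let $d,e$ be the projections and $\lambda$ the tautological transformation. They form a cone in $\mathsf{Fib}$. They also commute with $T$, so they form a cone in $\mathsf{Tan}$.

Given $G$, $H$ and $\alpha:fG\Rightarrow gH$ in $\mathsf{Fib}$, the only possible preimage under (2.4) is $K=(G,H,\alpha)$ on both total and base categories. It commutes with $\pi$. By the description of cartesian arrows it is a 1-cell, and it is strict if $G$ and $H$ are.

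In $\mathsf{Tan}$ we must also put $\varphi^K=(\varphi^G,\varphi^H)$. This pair is an arrow $KTS\to TKS$ exactly when

$$T\alpha_S\circ f\varphi^G_S=g\varphi^H_S\circ\alpha_{TS},$$

which is (2.1) for $\alpha$. It is natural and vertical, and it is an identity if $\varphi^G$ and $\varphi^H$ are.

In both 2-categories, compatible pairs of 2-cells combine uniquely into natural transformations between the induced functors, and the 2-cell axioms hold componentwise. ∎

**Proof of Theorem 3.1.** Let $Q$ be a comma object in $\mathsf{Fib}$. By (2.4), both $\mathsf{Fib}(1,-)$ and $\mathsf{Fib}(\Lambda,-)$ send it to a comma object in $\mathsf{Cat}$. By Lemmas 3.2 and 3.3, $\mathbb{L}\mathrm{ens}(Q)$ is a comma object in $\mathsf{Dbl}$.

Next let $Q$ be a comma object of $f$ and $g$ in $\mathsf{Tan}$. We may take it to be the one in Lemma 3.4. It is then also a comma object in $\mathsf{Fib}$, so a lens in $Q$ is a triple

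$$(\ell,\ \ell',\ \theta:f\ell\to g\ell')$$

of two lenses and a map of spans. Its left foot consists of the left feet of $\ell$ and $\ell'$ and the left component of $\theta$. This foot has the form $(TS,TS',Ty)$ exactly when $\ell,\ell'$ are machines and $\theta$ is a map of machines. Similarly, a map of spans between machines in $Q$ has left component of the form $(T\sigma,T\sigma')$ exactly when both of its projections are maps of machines. The comparison functor for lenses therefore restricts to an isomorphism

$$\mathrm{Mach}(Q)\cong\mathrm{Mach}(f)\downarrow\mathrm{Mach}(g).$$

Module maps preserve the summands in (2.3), so their comma categories are computed summand by summand. By Lemma 3.3, $\mathbb{M}\mathrm{oore}(Q)$ is a comma object in $\ell\mathsf{Mod}_r$.

Finally, let $F$ be either 2-functor and let $p:Y\to X$ be a fibration. Then $Fp$ is strict. We have shown that $F(Y^{\to})$ and $F(X\downarrow p)$ are the comma objects $(FY)^{\to}$ and $FX\downarrow Fp$, and $Fj$ is the canonical 1-cell between them. Applying $F$ to $j\dashv r$ gives $Fj\dashv Fr$ with identity counit. So $Fp$ is a fibration. ∎

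**Proof of Corollary 3.5.** A 2-functor preserves commuting squares and the comparisons between right adjoints that they induce. So the assignment $p\mapsto Fp$ is 2-functorial.

Both 2-functors preserve the terminal object: $\mathbb{L}\mathrm{ens}(1)$ is the terminal double category, and $\mathbb{M}\mathrm{oore}(1)$ is the walking loose arrow. They preserve binary products by Theorem 3.1, since $X\times Y$ is the comma object of $X\to1\leftarrow Y$. Products of fibrations are formed factorwise, so the induced 2-functors preserve finite products, and hence symmetric pseudomonoids. ∎
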